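# ROBUST M-ESTIMATION ONE PARAMETER AT A TIME

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal bounded-influence estimator of $p$ parameters clips the transformed likelihood score as a vector. We ask what is lost by clipping its $p$ coordinates separately. We compare influence functions at a fixed parameter value, with mean square error and sensitivity measured in the same metric. In every regular model, and for $0<\varepsilon\le1/2$, there are linear coordinates in which separate clipping multiplies the mean square error by at most $1+\varepsilon$ and the sensitivity by at most $C\sqrt{\log(1/\varepsilon)}$. The constant $C$ depends on neither the model nor $p$, and the order in $\varepsilon$ is best possible. If the coordinates must be orthogonal, the worst-case sensitivity factor is instead asymptotic to $\sqrt{2\log p}$. The corresponding sharp factor for equal blocks of parameters is also obtained.

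Keywords: M-estimators, Gross-error sensitivity, Partitioned parameters, Kashin representation.

## 1. Introduction

The infinitesimal theory of robustness looks for the most efficient estimator whose influence function (IF) obeys a given bound. With several parameters, the bound can be imposed in two ways. One may bound the norm of the whole IF, which leads to clipping a linear transformation of the score as a vector [Krasker (1980), Hampel et al. (1986)]. Or one may split the parameter into blocks and bound each block separately. With blocks of size one, this leads to $p$ unrelated scalar problems, each solved by a Huber function.

Peracchi (1988) treats both problems with freely chosen metrics. His Proposition 3 gives the joint solution, and his Proposition 7, which extends Theorem 4.4.1 of Hampel et al. (1986), gives the partitioned one. He also suggests that the metrics be chosen for convenience. This raises a question. Suppose that we care about the joint criteria, but select coordinates and metrics so that the problem separates. How close to the joint optimum can the partitioned estimator come?

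We show that the answer depends on which coordinates are allowed. In prescribed orthogonal coordinates, the sensitivity may increase by a factor of about $\sqrt p$. In the best orthogonal coordinates, the worst-case factor is asymptotic to $\sqrt{2\log p}$. Our main result is that in the best linear coordinates the dimension disappears. For an efficiency loss of at most $\varepsilon$, a factor of order $\sqrt{\log(1/\varepsilon)}$ suffices in every regular model, and this order is already needed for a Gaussian mean. All three statements concern IFs at a fixed parameter value, with one metric for both criteria.

The joint problem has been studied in great generality [Rieder (1994), Kohl, Ruckdeschel and Rieder (2010)], but we know of no comparison with the partitioned problem that is uniform over models. Transformed coordinates have been used to make coordinatewise medians equivariant [Chakraborty and Chaudhuri (1996)] and to improve gradient clipping [Gilani et al. (2025)]. Blocks of logarithmic size occur in Hammami's (2026) estimator of a Gaussian mean.

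The closest results come from geometry and quantization. A random rotation equalizes the coordinates of a vector up to a factor of order $\sqrt{\log p}$ [see e.g. Suresh et al. (2017)]. A factor of this order is unavoidable when a Gram matrix has to be reproduced exactly by bounded functions [Kashin and Szarek (2003), Alon et al. (2006)]. Our results for orthogonal coordinates build on these two ideas, and add exact Fisher consistency, the sharp constant and the dependence on block size. Kashin's representation removes the logarithm [Kashin (1977), Lyubarskii and Vershynin (2010)], but it uses more than $p$ coefficients and so is not a reparameterization. Our main result needs neither the logarithm nor the extra coefficients.

Section 2 defines the estimators to be compared. Section 3 gives the main result and its converse. Section 4 deals with orthogonal coordinates, and Section 5 discusses the scope of the results. The proofs are collected in the Appendix.

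We write $|x|$ for the Euclidean norm, $|x|_\infty$ for the maximum norm, and $|x|_B=(x'Bx)^{1/2}$ for a positive definite (p.d.) matrix $B$. For matrices, $\|M\|$ is the operator norm, and $M\ge N$ means that $M-N$ is positive semi-definite. The map $h_c(x)=x\min\{1,c/|x|\}$ clips a vector at length $c$, whereas $\mathrm{cl}_c$ clips each coordinate to $[-c,c]$. Suprema over the sample space are essential suprema. The symbols $C$ and $c_0$ denote positive absolute constants whose values may change.

## 2. The statistical model and the class of partitioned estimators

Fix a point $\theta$ of a regular parametric model $\{F_\theta\}$ with $p$ parameters, and let $E$ denote expectation under $F_\theta$. All we need of regularity is that the score $s$ has mean zero and a finite p.d. variance matrix.

An IF is a square integrable function $\eta$ with values in $\mathbb R^p$ such that

$$E\,\eta=0,\qquad E\,\eta s'=I_p .$$

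These are the Fisher consistency and normalization constraints (11)–(12) of Peracchi (1988). Given a p.d. matrix $B$, the sensitivity and the asymptotic mean square error (MSE) of $\eta$ are

$$\gamma^*(\eta)=\sup|\eta|_B,\qquad \mathrm{MSE}(\eta)=E|\eta|_B^2 .$$

The joint problem is to minimize the second quantity subject to a bound on the first.

Now let $S$ be a non-singular $p\times p$ matrix, divided into blocks of rows $S_j$. The partitioned method estimates the blocks $S_j\theta$ under separate bounds $\gamma_j<\infty$ and then transforms back.

**DEFINITION 1:** An IF $\tilde\eta$ is *partitioned* if $\tilde\eta=S^{-1}\psi$, where, for some matrices $A_j$ and vectors $a_j$, the blocks of $\psi$ satisfy

$$\psi_j=h_{\gamma_j}(A_js-a_j),\qquad E\,\psi_j=0,\qquad E\,\psi_js'=S_j . \tag{1}$$

It is *fully partitioned* if all blocks have size one, and *orthogonal* if $S'S=B$.

Thus $\psi$ is the optimal score of Peracchi's Proposition 7 for the parameter $S\theta$, with the metric of each block absorbed into $S_j$. The equations (1) for different blocks have no unknowns in common. We record the standard existence and optimality property in the form that we need.

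**LEMMA 1:** Suppose that $S'S\ge B$, and that there is a function $\phi$ with $E\phi=0$, $E\phi s'=S$ and $\sup|\phi_j|<\gamma_j$ for every block. Then (1) has a solution, and the resulting partitioned IF satisfies

$$\gamma^*(\tilde\eta)^2\le\sum_j\gamma_j^2,\qquad \mathrm{MSE}(\tilde\eta)\le E|\phi|^2 .$$

To see that the choice of $S$ matters, consider the regression $y=x'\theta+u$, where $p\ge2$ and $u$ is $N(0,1)$ and independent of $x$. With probability $1-p^{-2}$, the regressor is drawn uniformly from the coordinate vectors $e_1,\dots,e_p$. Otherwise it is drawn from $N(0,I_p)$. The score is $s=ux$, and the vector of cell medians has IF

$$\eta_0=\frac{p\,x\,\mathrm{sign}(u)}{(1-p^{-2})E|u|}\;1\{x\in\{e_1,\dots,e_p\}\}.$$

Let $\tilde\eta$ be any orthogonal partitioned IF. No $A_j$ vanishes, so with positive probability all blocks are clipped at once. Hence $\gamma^*(\tilde\eta)^2=\sum_j\gamma_j^2$. Moreover,

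$$|S_je_i|=|E\,\psi_js_i|\le\gamma_j\,(p^{-1}+p^{-2})\,E|u| .$$

It follows that

$$\frac{\gamma^*(\tilde\eta)}{\gamma^*(\eta_0)}\ \ge\ \Big(1-\frac1p\Big)\,\frac{\big(\sum_j\max_i|S_je_i|^2\big)^{1/2}}{\max_i|e_i|_B}. \tag{2}$$

For $B=S=I_p$ and blocks of size one, the right side is $(1-1/p)\sqrt p$, however the bounds are chosen [1].

## 3. Optimal coordinates

The loss in this example can be avoided by a change of coordinates, and the same is true in every model.

**PROPOSITION 1:** There is an absolute constant $C$ with the following property. For every $p$, every regular model, every p.d. matrix $B$, every bounded IF $\eta$ and every $\varepsilon\in(0,1/2]$, there is a fully partitioned IF $\tilde\eta$ such that

$$\mathrm{MSE}(\tilde\eta)\le(1+\varepsilon)\,\mathrm{MSE}(\eta),\qquad \gamma^*(\tilde\eta)\le C\sqrt{\log(1/\varepsilon)}\;\gamma^*(\eta).$$

In particular, $\eta$ may be the solution of the joint problem for any feasible bound. The score need not be symmetric or have light tails, and $C$ does not depend on the conditioning of $B$ or of the information matrix.

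Geometrically, $\eta$ takes its values in a ball and $\tilde\eta$ in a parallelepiped. The proposition does not come from enclosing one in the other, since a parallelepiped that contains the unit ball has a vertex of length at least $\sqrt p$. The IF itself has to be changed.

The construction has three steps. The few directions in which $\eta$ is concentrated are first represented by twice as many bounded coordinates, using Kashin's theorem. These coordinates are then perturbed slightly, so that each of the surplus ones takes over the work of one of the other directions. The directions that remain are rotated at random and clipped. This leaves exactly $p$ coordinates.

The dependence on $\varepsilon$ cannot be improved. Put $\Psi(c)=E(|u|-c)_+^2$, where $u$ is $N(0,1)$.

**PROPOSITION 2:** In the model $N(\theta,I_p)$ with $B=I_p$, every fully partitioned IF satisfies

$$\mathrm{MSE}(\tilde\eta)\ge p\,\big[1+\Psi\big(\gamma^*(\tilde\eta)/\sqrt p\big)\big].$$

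Consequently, any factor $\Lambda(\varepsilon)$ that can replace $C\sqrt{\log(1/\varepsilon)}$ in Proposition 1 satisfies $\Lambda(\varepsilon)\ge(1-o(1))\sqrt{2\log(1/\varepsilon)}$ as $\varepsilon\to0$.

Up to an absolute constant, therefore, no model is harder to treat one parameter at a time than a high-dimensional Gaussian mean.

## 4. Orthogonal coordinates

The coordinates in Proposition 1 are generally oblique. If the partitioned estimator is to be optimal in the metric $B$ itself, then $B$ must be block diagonal in the new coordinates, which is the case $S'S=B$. We now find the cost of this restriction.

For $p\ge2$ and $1\le k\le p$, let $c_{k,p}$ be the root $c>1$ of

$$c^2-1-\log c^2=\frac{2\log p}{k}. \tag{3}$$

The number $kc_{k,p}^2$ is the Chernoff bound for the upper $1/p$ quantile of the $\chi^2_k$ distribution.

**PROPOSITION 3:** Let $k$ divide $p\ge2$. For every regular model, every p.d. matrix $B$ and every bounded IF $\eta$, there is an orthogonal partitioned IF $\tilde\eta$ with blocks of size $k$ such that

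$$\mathrm{MSE}(\tilde\eta)\le\Big(1+\sqrt{\frac{2}{kp}}\Big)^2\,\mathrm{MSE}(\eta),\qquad \gamma^*(\tilde\eta)\le\Big(c_{k,p}+\frac3{\sqrt k}\Big)\gamma^*(\eta).$$

Since $kc_{k,p}^2\ge2\log p$, the sensitivity factor is $(1+o(1))c_{k,p}$ as $p\to\infty$, uniformly in $k$. This is sharp, even if efficiency is disregarded.

**PROPOSITION 4:** For every $\delta>0$ there is a $p_0$ such that the following holds for $p\ge p_0$ and $1\le k\le p$. In the regression model of Section 2 there is a p.d. matrix $B$ for which every orthogonal partitioned IF with blocks of size at most $k$ satisfies

$$\gamma^*(\tilde\eta)\ge(1-\delta)\,c_{k,p}\,\gamma^*(\eta_0).$$

For $k=1$, the worst-case factor is thus asymptotic to $\sqrt{2\log p}$, so that Proposition 1 fails for orthogonal coordinates. For $k\sim\log p$ the factor tends to about $2.12$. Orthogonal partitioning into equal blocks is asymptotically costless, uniformly over models and metrics, if and only if $k/\log p\to\infty$.

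## 5. Final remarks

Over contamination neighborhoods of radius $r/\sqrt N$, where $N$ is the sample size, the usual risk of an IF is $\mathrm{MSE}(\eta)+r^2\gamma^*(\eta)^2$ [Rieder (1994)]. By Proposition 1, restricting attention to fully partitioned IFs increases the minimum of this risk by at most an absolute factor, whatever the model, the dimension and the radius.

The results have three limitations. First, they are pointwise in $\theta$. The same constants serve for all $\theta$ when neither $B$ nor the law of the score depends on $\theta$, as in location and linear regression with a known error law. In other models we have not shown that they can be chosen smoothly. Second, the coordinates in Proposition 1 are built from $\eta$, and we have not tried to make $C$ small. The proposition describes what partitioned estimators can achieve, and does not supply a cheaper way of finding one. Third, efficiency and sensitivity are measured in one metric [2]. The cost of partitioning under two unrelated metrics remains open, as does the best value of $C$.

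## Appendix

We use the following published results. Random orthogonal matrices always have the Haar distribution.

(F1) A coordinate of a uniform point on the sphere of radius $r$ in $\mathbb R^d$ exceeds $u$ in absolute value with probability at most $2\exp(-du^2/2r^2)$ [Ball (1997)].

(F2) If $d\ge3$ and $G:SO(d)\to\mathbb R$ is $L$-Lipschitz in the Hilbert–Schmidt norm, then $\Pr\{G(O)>EG(O)+u\}\le\exp(-c_0du^2/L^2)$ [Meckes (2019), Theorem 5.17].

(F3) For every $q$ there is a $q\times2q$ matrix $U$ with $UU'=I_q$ such that each $x\in\mathbb R^q$ can be written as $x=U\kappa(x)$ with $|\kappa(x)|_\infty\le C|x|/\sqrt q$ [Kashin (1977); Lyubarskii and Vershynin (2010), Theorem 2.2]. Taking the representation of least Euclidean norm makes $\kappa$ measurable.

(F4) If $G$ is real and p.d., then $G\circ G^{-1}\ge I$, where $\circ$ is the entrywise product [Fiedler (1961)].

Let $H_c$ denote Huber's loss on a Euclidean space, so that $H_c(0)=0$, $\nabla H_c=h_c$ and $c|x|-c^2/2\le H_c(x)\le c|x|$.

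**PROOF OF LEMMA 1:** Consider the differentiable function

$$(A,a)\mapsto E\,H_{\gamma_j}(As-a)-\mathrm{tr}\,AS_j' .$$

We have $\mathrm{tr}\,AS_j'=E\,\phi_j'(As-a)\le\sup|\phi_j|\;E|As-a|$, and $E|As-a|$ is a norm of $(A,a)$. The function therefore tends to infinity with $(A,a)$ and has a minimum. The first order conditions are (1).

At each sample point, $\psi_j$ is the point nearest to $A_js-a_j$ in the ball of radius $\gamma_j$. Also, $\psi_j$ and $\phi_j$ have the same expected inner product with $A_js-a_j$. Hence $E|\psi_j|^2\le E|\phi_j|^2$. Finally, $S'S\ge B$ gives $|S^{-1}\psi|_B\le|\psi|$. ∎

Three more lemmas are needed. Until the end of the proof of Proposition 1, fix a bounded IF $\eta$ and put $\gamma=\gamma^*(\eta)$ and $v=\mathrm{MSE}(\eta)$. We work on the set $\{\eta\ne0\}$ and extend functions by zero outside it. Define

$$\xi=\sqrt p\,\frac{B^{1/2}\eta}{|\eta|_B},\qquad \sigma=\frac{|\eta|_B}{\sqrt p}\,s,\qquad n=\frac{|\eta|_B^2}{v},\qquad d\nu=n\,dF_\theta .$$

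Then $|\xi|=\sqrt p$ and $\nu$ is a probability measure. The next lemma is a variant of the change of density of Lewis (1978).

**LEMMA 2:** There are a non-singular matrix $A$ and a function $w\ge n$ such that the measure $d\mu=w\,dF_\theta$ has mass at most 2, and $t=A\sigma/w$ satisfies $|t|\le\sqrt p$ and $\int tt'\,d\mu=I_p$.

**PROOF:** If $A\sigma=0$ almost surely, then $A=A\,E s\eta'=0$. Thus $E|A\sigma|$ is a norm of $A$. The function

$$E\big[n^{-1}H_{n\sqrt p}(A\sigma)\big]-\log|\det A|$$

is finite on the non-singular matrices and is at least $\sqrt p\,E|A\sigma|-p/2-\log|\det A|$. It therefore attains its minimum there. With $w=\max\{n,|A\sigma|/\sqrt p\}$, the first order condition is $E[(A\sigma)(A\sigma)'/w]=I_p$. Clearly $|t|\le\sqrt p$, with equality where $w>n$. The mass of $\mu$ is thus at most $1+p^{-1}\int|t|^2d\mu=2$. ∎

For a vector-valued function $f$, let $\|f\|_\mu$ and $\|f\|_\nu$ be its $L^2$ norms, and put

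$$[f]=\int ft'\,d\mu,\qquad \lambda(f)=\sup_{|y|=1}\|y'f\|_\mu .$$

Then $[Mf]=M[f]$ for a constant matrix $M$, and $[t]=I_p$. The function $[f]t$ is the projection of $f$ in $L^2(\mu)$ on the span of the coordinates of $t$. We also have

$$\|[f]\|\le\lambda(f)\le\|f\|_\mu,\qquad \mathrm{tr}\,[f]'[f]\le\|f\|_\mu^2,\qquad \|f\|_\nu\le\|f\|_\mu .$$

To return to the original problem, associate with $f$ the function $\phi=p^{-1/2}|\eta|_Bf$. It satisfies

$$E\,\phi s'=[f]\,A'^{-1},\qquad E|\phi|^2=\frac vp\,\|f\|_\nu^2,\qquad |\phi_j|\le\frac{\gamma}{\sqrt p}\,|f_j| . \tag{4}$$

The function $\xi$ corresponds to $B^{1/2}\eta$, so that $[\xi]A'^{-1}=B^{1/2}$. Centering $\phi$ leaves $E\phi s'$ unchanged and does not increase $E|\phi|^2$.

**LEMMA 3:** Let $k$ divide $p$, let $R\ge\sqrt k$, and put $\omega=\Pr\{\chi_k^2>R^2\}$. There is an orthogonal partitioned IF with blocks of size $k$ such that

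$$\mathrm{MSE}(\tilde\eta)\le\big(1+\sqrt{2\omega/k}\big)^2v,\qquad \gamma^*(\tilde\eta)\le\big(R+3\sqrt{p\omega}\big)\gamma/\sqrt k .$$

**PROOF:** Let $O$ be a random orthogonal matrix with blocks of $k$ rows $O_j$, and put $r_j=O_j\xi-h_R(O_j\xi)$. At a fixed sample point, $|O_j\xi|^2$ is distributed as $E\big(|g_j|^2\mid g/|g|\big)$, where $g_j$ is a block of $g\sim N(0,I_p)$. Since $x\mapsto(\sqrt x-R)_+^2$ is convex, the mean of $|r_j|^2$ over $O$ is at most $E(\chi_k-R)_+^2$.

Given $\chi_k>R$, the excess $\chi_k-R$ has a density proportional to $(R+u)^{k-1}e^{-Ru}$ with respect to the half-normal law. This is decreasing in $u$, so the conditional second moment is at most 1, and $E(\chi_k-R)_+^2\le\omega$. Integrating with respect to $\mu$, we find an $O$ with

$$\sum_j\|r_j\|_\mu^2\le2p\omega/k .$$

Put $f_j=h_R(O_j\xi)+[r_j]t$. Then

$$[f]=O[\xi],\qquad |f_j|\le R+\sqrt p\,\|r_j\|_\mu,\qquad \|f_j-O_j\xi\|_\mu\le\|r_j\|_\mu .$$

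By (4), the associated $\phi$ has $E\phi s'=OB^{1/2}$ and $E|\phi|^2\le(1+\sqrt{2\omega/k})^2v$. Since $E\eta=0$ and $v\le\gamma^2$, it also has $|E\phi_j|\le\gamma p^{-1/2}\|r_j\|_\mu$. Minkowski's inequality gives

$$\Big(\sum_j\sup|\phi_j-E\phi_j|^2\Big)^{1/2}\le\frac{\gamma}{\sqrt k}\Big(R+(1+p^{-1/2})\sqrt{2p\omega}\Big).$$

As $2\sqrt2<3$, Lemma 1 applies to $\phi-E\phi$ and $S=OB^{1/2}$ with slightly enlarged bounds. ∎

The next lemma shows that clipping at a level independent of the dimension can leave an error that is small in every direction.

**LEMMA 4:** There is an absolute constant $C_1$ with the following property. Let $0<\delta\le1/2$ and $d\ge\delta^{-C_1}$. Let $f$ take values in $\mathbb R^d$, with $|f|\le3\sqrt d$ and $\lambda(f)\le1/\delta$. Then, for $K=C_1\sqrt{\log(1/\delta)}$, there is an orthogonal matrix $O$ such that

$$\lambda\big(Of-\mathrm{cl}_K(Of)\big)\le\delta .$$

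**PROOF:** Let $\alpha=c_1\delta^5$, where $c_1$ is a small absolute constant that is fixed before $C_1$, and let $r=\alpha\sqrt d$. We may assume that $\alpha d\ge1$. Define

$$\rho(x)=x-\mathrm{cl}_K(x),\qquad N(x)=|x-\mathrm{cl}_{K-1}(x)|,$$

$$\bar\rho(x)=\rho(x)\,\min\{1,(2-2N(x)/r)_+\}.$$

Both $\rho$ and $N$ are 1-Lipschitz. We have $|\rho(x)|\le N(x)$, and $\rho(x)$ has at most $N(x)^2$ non-zero coordinates. Hence $\bar\rho(x)$ has at most $\alpha^2d$ non-zero coordinates. The cutoff factor is $(2/r)$-Lipschitz, and $|\rho|\le r$ on its support, so $\bar\rho$ is 3-Lipschitz.

Let $O$ be random in $SO(d)$, and let expectations refer to $O$. By (F1), if $C_1$ is large, each coordinate of $Of-\mathrm{cl}_{K-1}(Of)$ has second moment at most $\alpha^2/16$ at each sample point. Thus $EN(Of)\le r/4$. The map $O\mapsto N(Of)$ is $3\sqrt d$-Lipschitz, so (F2) gives $\Pr\{N(Of)>r/2\}\le e^{-c_0\alpha^2d}$. For large $C_1$ it follows that

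$$E\|\rho(Of)-\bar\rho(Of)\|_\mu^2\le18\,d\,e^{-c_0\alpha^2d}\le\delta^2/16 . \tag{5}$$

For $|y|\le1$, put $G_y(O)=\|y'\bar\rho(Of)\|_\mu$. Changing the signs of two rows of $O$ preserves its law, and $\bar\rho$ commutes with sign changes. Distinct coordinates of $\bar\rho(Of)$ are therefore orthogonal under the law of $O$, and $EG_y\le\alpha$. Since

$$\|(O-\tilde O)f\|_\mu\le\lambda(f)\,\|O-\tilde O\|_{HS},$$

the function $G_y$ is $(3/\delta)$-Lipschitz.

Every unit vector is the sum of an element of

$$Y_1=\{y:\ |y|\le1,\ |y|_\infty\le(\alpha d)^{-1/2}\}$$

and an element of the set $Y_2$ of vectors in the unit ball with at most $\alpha d$ non-zero coordinates. A difference of two values of $\bar\rho$ is supported on at most $2\alpha^2d$ coordinates. The restriction of $y\in Y_1$ to such a set has norm at most $\sqrt{2\alpha}$. For $y\in Y_1$, the Lipschitz constant of $G_y$ therefore improves to $3\sqrt{2\alpha}/\delta$.

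The convex body $Y_1$ has a $1/2$-net, in its own norm, with at most $5^d$ points. The coordinate balls that make up $Y_2$ have $1/2$-nets with at most $(5e/\alpha)^{\alpha d}$ points in total. Since $G_y$ is a seminorm in $y$, its supremum over either set is at most twice its maximum over the net. By (F2) and a union bound, with probability at least $3/4$,

$$\lambda\big(\bar\rho(Of)\big)\le4\alpha+C\delta^{-1}\sqrt{\alpha\log(e/\alpha)} .$$

The constant here does not depend on $c_1$ or $C_1$, so the right side is at most $\delta/2$ when $c_1$ is small. By (5), we also have $\|\rho(Of)-\bar\rho(Of)\|_\mu\le\delta/2$ with probability at least $3/4$. Some $O$ satisfies both inequalities. ∎

**PROOF OF PROPOSITION 1:** It is enough to obtain the MSE factor $1+C\varepsilon$ for all $\varepsilon$ below a small absolute constant, and then to rescale $\varepsilon$.

Let $C_2$ be a large absolute constant. If $p\le\varepsilon^{-C_2}$, apply Lemma 3 with $k=1$ and $R^2=2\log(2p/\varepsilon^2)$. Then $\omega\le\varepsilon^2/p$ and $R\le C\sqrt{\log(1/\varepsilon)}$, which proves the claim.

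Now let $p>\varepsilon^{-C_2}$. This ensures the dimension condition in both applications of Lemma 4 below. We shall construct $f$ with exactly $p$ coordinates such that

$$[f]'[f]\ge[\xi]'[\xi],\qquad \|f\|_\nu^2\le(1+C\varepsilon)p,\qquad \sum_j\sup f_j^2\le Cp\log(1/\varepsilon). \tag{6}$$

This suffices. By (4), the associated $\phi$ gives a matrix $S=E\phi s'$ with $S'S\ge B$, so $S$ is non-singular. Lemma 1, applied to $\phi-E\phi$ with $\gamma_j=3\gamma p^{-1/2}\sup|f_j|$, then yields the proposition.

Put $q=\lceil\varepsilon^2p\rceil$ and $m=2q\le4\varepsilon^2p$. A rotation of $\xi$ does not affect (6), so assume that $\int\xi\xi'd\mu$ is diagonal with decreasing entries. Let $\xi_1$ consist of the first $q$ coordinates of $\xi$, and $\xi_2$ of the others. The trace is at most $2p$, and therefore

$$\lambda(\xi_2)^2\le2p/q\le2/\varepsilon^2 .$$

*Step 1. Representing $\xi_1$ by $m$ bounded coordinates.* Take $U$ from (F3). Its columns have norm at most one. Let $K_1=C\sqrt{(p/q)\log(1/\varepsilon)}$ with $C$ large. By (F1) and averaging, there is an orthogonal $q\times q$ matrix $O_1$ such that

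$$r=U'O_1\xi_1-\mathrm{cl}_{K_1}(U'O_1\xi_1)$$

satisfies $\|r\|_\nu^2\le\varepsilon^2p$. Also $|r|\le\sqrt p$. As in Lyubarskii and Vershynin (2010), we expand the truncation error again and put

$$a=\mathrm{cl}_{K_1}(U'O_1\xi_1)+\kappa(Ur).$$

Then $Ua=O_1\xi_1$. Since $\|U\|=1$ and $|\kappa(x)|\le C|x|$, we obtain

$$[a]'[a]\ge[\xi_1]'[\xi_1],\qquad \|a\|_\nu\le\|\xi_1\|_\nu+C\varepsilon\sqrt p,\qquad \sum_j\sup a_j^2\le Cp\log(1/\varepsilon). \tag{7}$$

*Step 2. Reducing the remainder to $p-m$ dimensions.* Let $D=[\xi_2]'[\xi_2]+\varepsilon I_p$. The trace of $[\xi_2]'[\xi_2]$ is at most $2p$, so at least $p/2$ of its eigenvalues are at most 4. The matrix $[a]$ has rank at most $m$. Hence there is a subspace of dimension $d=\lceil p/4\rceil$ on which

$$[a]x=0,\qquad x'Dx\le5|x|^2 .$$

Let the rows of $P$ be an orthonormal basis of this subspace. Then $|Pt|\le2\sqrt d$ and $\lambda(Pt)=1$. Lemma 4 with $\delta=1/2$ gives an orthogonal matrix $O_2$ and an absolute constant $K_2$ such that $\lambda(O_2Pt-\mathrm{cl}_{K_2}(O_2Pt))\le1/2$.

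Let $b$ consist of the first $m$ coordinates of $5\,\mathrm{cl}_{K_2}(O_2Pt)$, and let $W$ be the span of the first $m$ rows of $O_2P$. Then

$$|b|_\infty\le C,\qquad \lambda(b)\le\tfrac{15}2,\qquad |[b]x|\ge\tfrac52|x|\quad\text{for }x\in W. \tag{8}$$

The first $m$ coordinates of $f$ will be

$$f^{(1)}=\sqrt{1+\varepsilon}\,(a+b).$$

Consider the symmetric matrix

$$\Delta=[a]'[a]+D-[f^{(1)}]'[f^{(1)}].$$

For $x\in W$ we have $x'\Delta x\le5|x|^2-\frac{25}4|x|^2\le0$. Since $\dim W=m$, the matrix $\Delta$ has at most $p-m$ positive eigenvalues.

Let $g$ be the vector obtained by stacking $\xi_2$, $\sqrt\varepsilon\,t$ and $\sqrt{1+1/\varepsilon}\;b$. Put

$$G=[g]'[g]=D+(1+1/\varepsilon)[b]'[b],$$

which is p.d. The inequality

$$|[a]x|^2\le(1+\varepsilon)\,|[a+b]x|^2+(1+1/\varepsilon)\,|[b]x|^2$$

shows that $\Delta\le G$. Thus the eigenvalues of $G^{-1/2}\Delta G^{-1/2}$ are at most one, and at most $p-m$ of them are positive. Consequently $G^{-1/2}\Delta G^{-1/2}\le L'L$ for some $(p-m)\times p$ matrix $L$ with orthonormal rows.

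The matrix $LG^{-1/2}[g]'$ also has orthonormal rows. Put $\bar g=LG^{-1/2}[g]'g$. This function has $p-m$ coordinates, and $[\bar g]=LG^{1/2}$. Using (8) and $m\le4\varepsilon^2p$, we get

$$[\bar g]'[\bar g]\ge\Delta,\qquad |\bar g|^2\le|g|^2\le|\xi_2|^2+C\varepsilon p,\qquad \lambda(\bar g)\le\lambda(g)\le C/\varepsilon . \tag{9}$$

*Step 3. Clipping the remainder.* For small $\varepsilon$, (9) allows us to apply Lemma 4 to $\bar g$ with $\delta=\varepsilon^3$. We obtain $f^{(2)}=\mathrm{cl}_{K_3}(O_3\bar g)$, where $K_3\le C\sqrt{\log(1/\varepsilon)}$ and $\|[f^{(2)}]-O_3[\bar g]\|\le\varepsilon^3$. Therefore

$$[f^{(2)}]'[f^{(2)}]\ \ge\ [\bar g]'[\bar g]-2\varepsilon^3\lambda(\bar g)\,I_p\ \ge\ \Delta-\varepsilon I_p .$$

Let $f$ stack $f^{(1)}$ and $f^{(2)}$. By the definition of $\Delta$ and by (7),

$$[f]'[f]\ge[a]'[a]+[\xi_2]'[\xi_2]\ge[\xi]'[\xi].$$

Since $|b|\le C\varepsilon\sqrt p$, (7) gives $\|f^{(1)}\|_\nu^2\le\|\xi_1\|_\nu^2+C\varepsilon p$. Since $|f^{(2)}|\le|\bar g|$, (9) gives $\|f^{(2)}\|_\nu^2\le\|\xi_2\|_\nu^2+C\varepsilon p$. Their sum is the second inequality in (6). The third follows from (7), (8) and the bound on $K_3$. ∎

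**PROOF OF PROPOSITION 2:** Here $s$ is $N(0,I_p)$. Rescaling $S_j$, $A_j$, $a_j$ and $\gamma_j$ together leaves $\tilde\eta$ unchanged. We may thus assume that the rows of $S$ have unit length, so that $G=SS'$ has unit diagonal.

Because $s$ is standard Gaussian, $E\psi_js'$ is a multiple of $A_j$. Hence $\psi_j$ is a clipped, non-constant affine function of $u_j=S_js$. The vector $Ss$ has a positive density, so $\psi$ takes each of the values $(\pm\gamma_1,\dots,\pm\gamma_p)$ with positive probability. Averaging $|\tilde\eta|^2=\psi'G^{-1}\psi$ over the signs gives

$$\gamma^*(\tilde\eta)^2\ge\sum_j\gamma_j^2\,(G^{-1})_{jj}\ge\sum_j\gamma_j^2 . \tag{10}$$

Expand $\psi_j$ in orthonormal Hermite polynomials of $u_j$, with coefficients $\beta_{lj}$, $l\ge1$. Then $E\psi_i\psi_j=\sum_l\beta_{li}\beta_{lj}G_{ij}^l$. By (F4) and the Schur product theorem, $G^{-1}\circ G^{\circ l}\ge I_p\circ G^{\circ(l-1)}=I_p$. Therefore

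$$\mathrm{MSE}(\tilde\eta)=\sum_l\beta_l'\,(G^{-1}\circ G^{\circ l})\,\beta_l\ \ge\ \sum_jE\psi_j^2 .$$

Since $E\psi_ju_j=1$, we have $E\psi_j^2=1+E(\psi_j-u_j)^2\ge1+\Psi(\gamma_j)$. The first assertion follows from (10), because $\Psi$ is convex and decreasing.

For the second, take the IF of the spatial median, $\eta=ps/(|s|\,E|s|)$. The identity $E\chi_p\,E\chi_{p+1}=p$ gives

$$\gamma^*(\eta)^2=\mathrm{MSE}(\eta)=(E\chi_{p+1})^2\le p+1 .$$

With $p\ge1/\varepsilon$, the first assertion now forces $\Psi\big(\Lambda(\varepsilon)\sqrt{1+\varepsilon}\big)\le(1+\varepsilon)^2-1\le3\varepsilon$. It remains to note that $\log\Psi(c)\sim-c^2/2$ as $c\to\infty$. ∎

**PROOF OF PROPOSITION 3:** Put $J(\tau)=\frac k2(\tau-1-\log\tau)$. Chernoff's inequality gives $\Pr\{\chi_k^2>k\tau\}\le e^{-J(\tau)}$ for $\tau\ge1$, and (3) says that $J(c_{k,p}^2)=\log p$. Apply Lemma 3 with $R=c_{k,p}\sqrt k$, for which $\omega\le1/p$. ∎

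**PROOF OF PROPOSITION 4:** The right side of (2) is always at least $1-1/p$. Since $c_{k,p}\to1$ uniformly over $k>\log^2p$, we may assume that $k\le d=\lceil\log^2p\rceil$. We may also assume that $\delta<1/4$, and it suffices to obtain the factor $1-C\delta$. The metric will be close to the Gram matrix of many points in a low-dimensional space, a configuration suggested by Alon et al. (2006).

Let $\tau=(1-\delta)c_{k,p}^2+\delta$, so that $1\le\tau\le C\log p$. By convexity, $J(\tau)\le(1-\delta)\log p$. The density $q_k$ of $\chi_k^2$ has logarithmic derivative at least $-1$ on $[1,\infty)$, and $q_k(k)\ge c_0/\sqrt k$ by Stirling's formula. Hence

$$\Pr\{\chi_k^2\ge k\tau\}\ \ge\ q_k(k\tau)=q_k(k)\,\tau^{-1}e^{-J(\tau)}\ \ge\ \frac{c_0\,p^{-1+\delta}}{\tau\sqrt k}.$$

Let $\mathcal M$ be the set of positive semi-definite $d\times d$ matrices of trace one and rank at most $k$. Take $M\in\mathcal M$ and $g\sim N(0,I_d)$. Projecting $g$ on a $k$-dimensional subspace that contains the range of $M$, we can write $g'Mg=\chi_k^2X$. Here $X$ is independent of $\chi_k^2$, lies in $[0,1]$ and has mean $1/k$. Thus $\Pr\{X\ge(1-\delta)/k\}\ge\delta/k$.

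Also, $\Pr\{|g|^2>(1+\delta)d\}=o(1/p)$. For large $p$, uniformly in $k\le d$ and $M\in\mathcal M$, it follows that

$$\Pr\big\{g'Mg\ge(1-\delta)\tau\ \big|\ |g|^2\le(1+\delta)d\big\}\ge p^{-1+\delta/2}.$$

Draw $v_1,\dots,v_p$ independently from this conditional law. For a given $M$, the probability that $v_i'Mv_i<(1-\delta)\tau$ for all $i$ is at most $\exp(-p^{\delta/2})$. The set $\mathcal M$ has a net of mesh $\delta/2d$ in operator norm with at most $(Cd/\delta)^{d^2}$ elements. By a union bound, for large $p$ the points can be chosen so that $V=(v_1,\dots,v_p)$ has rank $d$ and

$$\max_i|v_i|^2\le(1+\delta)d,\qquad \max_iv_i'Mv_i\ge(1-2\delta)\tau\quad\text{for all }M\in\mathcal M .$$

If $S'S=V'V$, then $S=TV$ with $T'T=I_d$. For any division of the rows into blocks of size at most $k$, we get

$$\sum_j\max_i|S_je_i|^2=\sum_j\max_iv_i'T_j'T_jv_i\ \ge\ (1-2\delta)\tau\sum_j\mathrm{tr}\,T_j'T_j=(1-2\delta)\tau d .$$

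Put $B=V'V+\zeta I_p$. There are finitely many divisions into blocks, and the solutions of $S'S=B$ stay bounded as $\zeta\to0$. By compactness, for small $\zeta>0$ the left side is at least $(1-3\delta)\tau d$ for all such $S$ and all divisions. For small $\zeta$ we also have $\max_i|e_i|_B^2\le(1+2\delta)d$. Substitution in (2) gives

$$\frac{\gamma^*(\tilde\eta)}{\gamma^*(\eta_0)}\ge\Big(1-\frac1p\Big)\Big[\frac{(1-3\delta)(1-\delta)}{1+2\delta}\Big]^{1/2}c_{k,p}. \qquad ∎$$

## Footnotes

[1] The factor $\sqrt p$ is essentially the largest possible. If $S'S=B$, Lemma 1 applies to $\phi=S\eta$ with any bounds $\gamma_j>\gamma^*(\eta)$.

[2] If the MSE is measured in another metric $Q$, Proposition 1 holds with $1+\varepsilon$ multiplied by the ratio of the largest to the smallest eigenvalue of $B^{-1}Q$. We do not claim that this is sharp.
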